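# How heavy can the tails be? Exact conditions for the out-of-sample loss limits of high-dimensional minimum variance portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar, Parolya and Thorsén (2021) found the limits of the out-of-sample relative loss, and of its empirical version, for the sample global minimum variance portfolio and two shrinkage portfolios. Their returns are linear combinations of i.i.d. shocks with $4+\epsilon$ moments. We determine exactly which shock distributions give these limits for all loading matrices and all targets of bounded loss, when the ratios of the dimension to both sample sizes have limits in $(0,1)$. Let $x$ be a shock and $\ell(t)=\mathbb E\min(x^2,t^2)$. Almost sure convergence is equivalent to $\mathbb Ex^4<\infty$. Convergence in probability is equivalent to $\ell(2t)\sim\ell(t)$ for the loss of the sample portfolio. For the shrinkage portfolios and for each empirical loss, it is equivalent to the strictly stronger condition $\ell(t^2)\sim\ell(t)$. Student's distribution with two degrees of freedom separates the last two conditions. For it we find the asymptotic empirical loss explicitly. It depends on the loadings through a hyperbolic sine, and for independent, identically distributed assets the optimal portfolio has an empirical loss of 100%.

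## 1 Introduction

The global minimum variance (GMV) portfolio is the least risky of the efficient portfolios of Markowitz (1952). For $p$ assets with covariance matrix $\Sigma$, its weights are $w_{GMV}=\Sigma^{-1}\mathbf 1/\mathbf 1^\top\Sigma^{-1}\mathbf 1$. A portfolio $w$ with $w^\top\mathbf 1=1$ is judged by its out-of-sample variance or its relative loss,
$$V_w=w^\top\Sigma w,\qquad L_w=\mathbf 1^\top\Sigma^{-1}\mathbf 1\;w^\top\Sigma w-1 .$$

In practice $w$ is built from returns $y_1,\dots,y_n$ and tested on $y_{n+1},\dots,y_{n+m}$. Let $S_n$ and $\tilde S_m$ be the mean-corrected sample covariance matrices of the two periods. Throughout, $p\to\infty$ and
$$p/n\to c\in(0,1),\qquad p/m\to\tilde c\in(0,1).$$
The empirical performance measures are
$$\hat V_w=w^\top\tilde S_mw,\qquad \hat L_w=(1-\tilde c)\,\mathbf 1^\top\tilde S_m^{-1}\mathbf 1\;w^\top\tilde S_mw-1 .$$

Bodnar, Parolya and Thorsén (2021), cited below as BPT, proved that $L_w$ and $\hat L_w$ have the same almost sure limits for the sample GMV portfolio, for a deterministic target, and for the shrinkage portfolios of Frahm and Memmel (2010) and Bodnar, Parolya and Schmid (2018). They recommend $\hat L_w$ because it is normalized. Self-normalized statistics often need very few moments, so it is natural to ask how far their assumption of $4+\epsilon$ moments can be relaxed.

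We give a necessary and sufficient condition for each of their relative loss limits. The condition for the empirical loss is neither a moment condition nor attraction to the normal law. The reason is that the two factors of $\hat L_w$ see different parts of the tail. Up to slowly varying corrections, $\mathbf 1^\top\tilde S_m^{-1}\mathbf 1$ ignores shocks larger than $\sqrt m$, while the variance of a diversified portfolio accumulates shocks up to $\sqrt{mp}$. The normalization works exactly when the shocks between these two levels contribute negligibly.

Several earlier results are close to ours. Bai, Miao and Pan (2007) study quadratic forms in the resolvent of a sample covariance matrix. Bai and Yin (1993) and Tikhomirov (2015) find the limit of its smallest eigenvalue under four and two moments, respectively. The finite-variance cases of our sufficiency statements can essentially be assembled from such results. Bai, Silverstein and Yin (1988) show that four moments are necessary for the largest eigenvalue to stay bounded.

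Attraction to the normal law characterizes asymptotic normality of the $t$-statistic (Giné, Götze and Mason, 1997) and yields the Marchenko–Pastur law for correlation matrices (Bai and Zhou, 2008). Yaskov (2016) gives general conditions for that law, and Belinschi, Dembo and Guionnet (2009) describe the spectrum under heavier tails. For portfolios, El Karoui (2013) treats elliptical returns, and Fonseca (2026) treats heavy tails in fixed dimension. To our knowledge, the necessity statements, the infinite-variance sufficiency statements and the limits in Section 4 are new.

Section 2 deals with the relative loss and Section 3 with its empirical version. Section 4 works out a boundary case, and Section 5 summarizes. All proofs are in the appendix (Section 6).

## 2 Out-of-sample relative loss

Let $(x_{tj})_{t,j\ge1}$ be one infinite array of independent copies of a nondegenerate random variable $x$. Neither moments nor symmetry are assumed. For each $p$, let
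$$y_t=\mu+Ax_t,\qquad x_t=(x_{t1},\dots,x_{tp})^\top,\qquad \Sigma=AA^\top,\tag{2.1}$$
where the loading matrix $A$ is deterministic and invertible. If $x$ has finite variance, then $\Sigma$ is proportional to the covariance matrix. Otherwise it is a scale matrix. Since $w_{GMV}$ and $L_w$ do not depend on the scale of $\Sigma$, they are defined in both cases.

With $\ell(t)=\mathbb E\min(x^2,t^2)$, consider three conditions.

- **(M)** $\mathbb Ex^4<\infty$.
- **(S)** $\ell(t^2)/\ell(t)\to1$ as $t\to\infty$.
- **(N)** $\ell(2t)/\ell(t)\to1$ as $t\to\infty$.

Condition (N) describes the domain of attraction of the normal law. We have
$$\text{(M)}\ \Rightarrow\ \mathbb Ex^2<\infty\ \Rightarrow\ \text{(S)}\ \Rightarrow\ \text{(N)},$$
and no implication can be reversed. The tail $\mathbb P(|x|>t)\sim1/(t^2\log t)$ gives (S) with infinite variance. The tail $t^{-2}$ gives (N) without (S).

The sample portfolio is $\hat w_S=S_n^{-1}\mathbf 1/\mathbf 1^\top S_n^{-1}\mathbf 1$. For a deterministic target portfolio $b$, put $T_n=\mathbf 1^\top S_n^{-1}\mathbf 1\,b^\top S_nb$. The shrinkage portfolios are $\hat w_k=\hat\alpha_k\hat w_S+(1-\hat\alpha_k)b$ for $k\in\{FM,BPS\}$, where
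$$\hat\alpha_{FM}=1-\frac{p-3}{(n-p+2)(T_n-1)},\qquad
\hat\alpha_{BPS}=\frac{(1-\frac pn)\big((1-\frac pn)T_n-1\big)}{\frac pn+(1-\frac pn)\big((1-\frac pn)T_n-1\big)} .$$
A loss is set to $+\infty$ if an inverse in its definition does not exist.

The limits found by BPT are
$$\Lambda_S=\frac c{1-c},\qquad \Lambda_k=\alpha_k^2\frac c{1-c}+(1-\alpha_k)^2L_b,$$
$$\alpha_{FM}=\frac{L_b}{L_b+c},\qquad\alpha_{BPS}=\frac{(1-c)L_b}{c+(1-c)L_b}.$$
Fix the sequences $n=n_p$ and $m=m_p$. We say that a statement holds *universally* if it holds for every sequence of matrices $A$ and targets $b$ with $\sup_pL_b<\infty$. This bound is Assumption (A3) of BPT.

**Theorem 2.1.** *In model (2.1):*

*(i) $L_{\hat w_S}\to\Lambda_S$ in probability universally if and only if (N) holds.*

*(ii) For each $k\in\{FM,BPS\}$, $L_{\hat w_k}-\Lambda_k\to0$ in probability universally if and only if (S) holds.*

*(iii) For each $k\in\{S,FM,BPS\}$, $L_{\hat w_k}-\Lambda_k\to0$ almost surely universally if and only if (M) holds.*

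Thus the $\epsilon$ in BPT's assumption can be removed, and nothing more, as long as almost sure convergence is required. In probability, the formula for the sample portfolio holds on a strictly larger class than the formulas for the shrinkage portfolios.

The counterexamples behind this theorem and Theorem 3.2 all have $\Sigma=I$ and $b=\mathbf 1/p$. The failures therefore do not come from ill-conditioning or a poor target.

## 3 Empirical out-of-sample variance and relative loss

Under (N) the mean of $x$ is finite, and we absorb it into $\mu$, so that $\mathbb Ex=0$. For large $m$ and $z\in\mathbb R^p\setminus\{0\}$, define $a_m>0$ and $B_m(z)>0$ by
$$a_m^2=m\,\ell(a_m),\qquad B_m(z)^2=m\sum_{j:z_j\ne0}z_j^2\,\ell\big(B_m(z)/|z_j|\big).\tag{3.1}$$
Put $\mathcal Q_m(z)=B_m(z)^2/a_m^2$. With $|\cdot|$ the Euclidean norm, let
$$u=\frac{A^{-1}\mathbf 1}{|A^{-1}\mathbf 1|},\qquad z_w=|A^{-1}\mathbf 1|\,A^\top w .$$
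The vector $z_w$ lists the normalized exposures of $w$ to the shocks. The exposure vector of $w_{GMV}$ is $u$, and $1+L_w=|z_w|^2$. The next theorem identifies what the empirical loss measures.

**Theorem 3.1.** *Assume (N), and let $\hat w$ be any portfolio computed from $y_1,\dots,y_n$. Then*
$$1+\hat L_{\hat w}=(1+o_P(1))\,\mathcal Q_m(z_{\hat w}),\qquad\text{and}\qquad \mathcal Q_m(z_{\hat w})\ge1+L_{\hat w}.$$

By (3.1), small exposures receive the largest weights in $\mathcal Q_m$. The distortion therefore works against portfolios that are spread over many shocks.

Write $\hat w_b=b$ and $\Lambda_b=L_b$.

**Theorem 3.2.** *In model (2.1), for each $k\in\{S,FM,BPS,b\}$:*

*(i) $\hat L_{\hat w_k}-\Lambda_k\to0$ in probability universally if and only if (S) holds.*

*(ii) $\hat L_{\hat w_k}-\Lambda_k\to0$ almost surely universally if and only if (M) holds.*

**Corollary 3.3.** *Under (S), every portfolio $\hat w$ computed from $y_1,\dots,y_n$ satisfies*
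$$\frac{1+\hat L_{\hat w}}{1+L_{\hat w}}\xrightarrow{P}1,\qquad \frac{\hat V_{\hat w}}{V_{\hat w}}\xrightarrow{P}\operatorname{Var}(x)\in(0,\infty].$$

The normalization proposed by BPT thus remains valid for some distributions under which the empirical variance diverges. Theorem 3.2 shows exactly where this advantage ends.

## 4 Illustration: Student shocks with two degrees of freedom

The $t(2)$ distribution has $\ell(t)\sim2\log t$. By Theorem 2.1, the loss of the sample portfolio still tends to $c/(1-c)$. Its empirical loss behaves differently. Define
$$\sigma_j=\frac{\log\max(pu_j^2,1)}{\log p}\in[0,1].$$

**Theorem 4.1.** *Let $x$ be symmetric, and let $\ell(t)/\log t$ have a finite positive limit. Then, for every sequence of loading matrices,*
$$\hat L_{w_{GMV}}=1-\sum_ju_j^2\sigma_j+o_P(1),$$
$$\hat L_{\hat w_S}=\frac{1+c}{1-c}-\frac1{\sqrt c}\sum_ju_j^2\sinh(\sqrt c\,\sigma_j)+o_P(1).$$

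For example, suppose that the GMV portfolio is equally exposed to $\lceil p^\gamma\rceil$ shocks, where $0\le\gamma\le1$. Its own empirical loss then tends to $\gamma$, and
$$\hat L_{\hat w_S}\xrightarrow{P}\frac{1+c}{1-c}-\frac{\sinh((1-\gamma)\sqrt c)}{\sqrt c}.$$
All these values occur with $\Sigma=I$.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $A=I$ and $b=\mathbf 1/p$. The limits in probability are as follows.*

| Portfolio | $\Lambda_k$ | Limit of $L$ | Limit of $\hat L$ |
|---|---|---|---|
| $b$ | $0$ | $0$ | $1$ |
| $BPS$ | $0$ | $c(1-c)$ | $1+2c(1-c)$ |
| $FM$ | $0$ | $\frac{c}{(1-c)(1+c)^2}$ | $1+\frac{2c}{(1-c)(1+c)^2}$ |
| $S$ | $\frac c{1-c}$ | $\frac c{1-c}$ | $\frac{1+c}{1-c}$ |

Replacing $x$ by $x1\{|x|\le p^2\}$ leaves both samples unchanged with probability tending to one. The same limits therefore arise for bounded shocks whose law depends on $p$. In that setting $1+L_w$ is an actual ratio of variances.

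## 5 Summary

For i.i.d. shocks and $c,\tilde c\in(0,1)$, each relative loss limit of BPT has an exact range of universal validity. Almost sure convergence requires precisely four moments. In probability, the loss of the sample portfolio keeps its limit precisely on the domain of attraction of the normal law. The shrinkage and empirical losses keep theirs precisely under $\ell(t^2)\sim\ell(t)$. For $t(2)$ shocks the empirical loss also measures how widely the exposures are spread, and it is no longer determined asymptotically by $\Sigma$ and $c$.

## 6 Appendix

Constants $C$ do not depend on $p$, and $\|\cdot\|_r$ is the $L^r$ norm. Error terms are uniform over the vectors and matrices quantified in each statement.

### 6.1 Preliminaries

Let $W=\sum_{t\le n}(x_t-\bar x)(x_t-\bar x)^\top$, and let $\tilde W$ be its analogue for the test period. Direct substitution gives $u^\top z_w=1$ and
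$$\hat z:=z_{\hat w_S}=\frac{W^{-1}u}{u^\top W^{-1}u},\quad T_n=u^\top W^{-1}u\;z_b^\top Wz_b,\quad 1+\hat L_w=(1-\tilde c)\,u^\top\tilde W^{-1}u\;z_w^\top\tilde Wz_w.\tag{6.1}$$
Every unit vector $u$ arises from an orthogonal $A$. In that case $b=\mathbf 1/p$ has $z_b=u$, so $\Lambda_b=\Lambda_{FM}=\Lambda_{BPS}=0$.

Put $Q(t)=\ell(t)/t^2=\mathbb E\min(x^2/t^2,1)$. This function is continuous and tends to zero, and it is strictly decreasing once it is below $\mathbb P(x\ne0)$. Hence (3.1) has unique solutions. We have
$$\tfrac34t^2\mathbb P(|x|>t)\le\ell(t)-\ell(t/2),\qquad \ell(2t)-\ell(t)\le3t^2\mathbb P(|x|>t).$$
So (N) is equivalent to $\mathbb P(|x|>t)=o(Q(t))$.

Under (N), we have $\ell(Kt)\le C_\delta K^\delta\ell(t)$ for $K,t\ge1$ and every $\delta>0$. Consequently $a_n=n^{1/2+o(1)}$, and dyadic summation gives
$$\mathbb E[x^2;|x|\le t]\sim\ell(t),\qquad\mathbb E[|x|^r;|x|>t]=o(t^rQ(t))\quad(0\le r<2).\tag{6.2}$$
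Shifting $x$ does not affect (6.1). It also preserves our conditions: this is trivial for finite variance, and otherwise $\sqrt\ell$ tends to infinity and changes by a bounded amount. We take $\mathbb Ex=0$ whenever (N) holds.

Call a sequence of laws *small* if they are centred, have variance $(1+o(1))/n$, and have supports shrinking to $\{0\}$. Let $\xi_1=x/a_n$. By (6.2) there are $\epsilon_n\to0$, with $\epsilon_n\ge1/\log n$, such that
$$n\mathbb E[1+|\xi_1|;|\xi_1|>\epsilon_n]\to0,\qquad n\mathbb E[\xi_1^2;|\xi_1|\le\epsilon_n]\to1.\tag{6.3}$$
Given $|\xi_1|\le\epsilon_n$, the law of $\xi_1$ is therefore a small law shifted by $o(1/n)$.

**Lemma 6.1.** *Let $\xi$ have at most $n$ i.i.d. coordinates, which either have a small law or are distributed as $x/a_n$ under (N). Let $y$ be deterministic.*

*(i) $\mathbb E|\xi|^r\le C_r$ for $0<r<2$. Also, $\xi^\top D\xi-\operatorname{tr}D/n\to0$ in probability, uniformly over $0\preceq D\preceq I$.*

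*(ii) $\|\xi^\top y\|_{3/2}\le C|y|/\sqrt n$. For a small law, $\mathbb E(\xi^\top y)^4=o(|y|^4/n)$.*

*(iii) For every function $\psi=\psi(\xi)\ge0$ and constant $\bar\psi$,*
$$\mathbb E[(\xi^\top y)^2\psi]\le\sum_ty_t^2\,\mathbb E[\xi_t^2\psi]+\frac{C|y|^2}n\|\psi-\bar\psi\|_3 .$$

*Proof.* For the moment bounds, split each coordinate at $|\xi_t|=1$. Bound the lower parts in $L^2$. For the upper parts use (6.2), together with subadditivity of $s^{r/2}$ in (i) and the von Bahr–Esseen inequality in (ii). After centring, the latter bounds the $3/2$-moment by $Cn^{-1}\sum|y_t|^{3/2}\le C(|y|/\sqrt n)^{3/2}$.

For a small law, $\mathbb E\xi_1^4=o(1/n)$. This gives the fourth moment bound and
$$\operatorname{Var}(\xi^\top D\xi)\le n\mathbb E\xi_1^4+2n(\mathbb E\xi_1^2)^2\to0.$$
For $x/a_n$, condition on $\max_t|\xi_t|\le\epsilon_n$, which has probability tending to one, and remove the shift.

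For (iii), let $O=\sum_{s\ne t}\xi_s\xi_ty_sy_t$. This is the average of $4(\xi_J^\top y_J)(\xi_{J^c}^\top y_{J^c})$ over all index sets $J$. The two factors are independent, so $\|O\|_{3/2}\le C|y|^2/n$. Since $\mathbb EO=0$, Hölder's inequality finishes the proof. ∎

The next proof combines a Fourier representation with the Brascamp–Lieb inequality, as in Ball (1989) and Rudelson and Vershynin (2015).

**Lemma 6.2.** *Let $Y\in\mathbb R^n$ have i.i.d. coordinates with any law, and let $\Pi$ be an orthogonal projection of rank $r$. For $a>0$,*
$$\mathbb Ee^{-|\Pi Y|^2/a^2}\le\exp\Big(-\frac{r^2}{4n}\,\mathbb E\min\big((Y_1-Y_2)^2/a^2,1\big)\Big).\tag{6.4}$$
*If (N) holds, $\xi$ has at most $n$ i.i.d. coordinates distributed as $x/a_n$, and $r\ge\delta n$ for a fixed $\delta>0$, then for large $n$*
$$\mathbb P(|\Pi\xi|^2\le\theta)\le e^{1-\theta^{-1/2}/C}\quad(n^{-1/2}\le\theta\le1),\qquad\mathbb E(n^{-3}+|\Pi\xi|^2)^{-k}\le C_k\quad(k>0).\tag{6.5}$$

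*Proof.* Let $G$ be a standard normal vector. The Gaussian form of the geometric Brascamp–Lieb inequality states that
$$\mathbb E\prod_tf_t((\Pi G)_t)^{\Pi_{tt}}\le\prod_t\big(\mathbb Ef_t((\Pi G)_t)\big)^{\Pi_{tt}}\qquad\text{for } f_t\ge0 .$$
Put $f(s)=|\mathbb Ee^{i\sqrt2sY_1/a}|\le1$. The left side of (6.4) equals $\mathbb Ee^{i\sqrt2G^\top\Pi Y/a}$, so it is at most
$$\mathbb E\prod_tf((\Pi G)_t)\le\prod_t\big(\mathbb Ef((\Pi G)_t)^2\big)^{\Pi_{tt}/2}=\prod_t\big(\mathbb Ee^{-\Pi_{tt}(Y_1-Y_2)^2/a^2}\big)^{\Pi_{tt}/2}.$$
Now use $1-e^{-\lambda s}\ge\lambda\min(s,1)/2$ for $0\le\lambda\le1$, and $\sum\Pi_{tt}^2\ge r^2/n$.

For an independent copy $x'$ and large $a$, we have $\mathbb E\min((x-x')^2,a^2)\ge\ell(a)/C$. This is clear for finite variance, and otherwise follows by restricting $x'$ to a bounded interval. Also $nQ(\sqrt\theta a_n)\ge\theta^{-1/2}/C$. Markov's inequality gives the tail bound in (6.5). Integrating it gives the moment bound, since $n^{3k}e^{-n^{1/4}/C}\to0$. ∎

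The following lemma is a uniform version of Raikov's law of large numbers for squares.

**Lemma 6.3.** *Under (N), uniformly over $z\in\mathbb R^p\setminus\{0\}$,*
$$z^\top\tilde Wz/B_m(z)^2\xrightarrow{P}1,\qquad a_m|z|\le B_m(z)\le m^{1/2+o(1)}|z|.$$
*Under (S), $\mathcal Q_m(z)=(1+o(1))|z|^2$. The same statements hold for $W$ and $n$.*

*Proof.* By homogeneity take $|z|=1$, and write $B=B_m(z)$. Equation (3.1) gives $m\ell(B)\le B^2\le C_\delta mp^{\delta/2}B^\delta$, which proves the bounds on $B$.

Let $Y_{tj}=z_jx_{tj}/B$. Let $Y'_{tj}$ be its centred truncation at a fixed level $\epsilon$, and put $Y_t'=\sum_jY'_{tj}$. We have $m\sum_jQ(B/|z_j|)=1$ and $B/|z_j|\ge a_m$. Hence (6.2) gives
$$\sum_{t,j}\mathbb E|Y_{tj}-Y'_{tj}|\to0,\qquad\sum_t\mathbb EY_t'^2\to1,\qquad\sum_t\mathbb EY_t'^4\le4\epsilon^2+o(1).$$
The mean correction $m^{-1}(\sum_tY_t')^2$ is $O_P(1/m)$. Apply Chebyshev's inequality and let $\epsilon\to0$.

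Finally, $z_j^2\ell(B/|z_j|)$ increases with $|z_j|$, and $B\le m$ eventually. Separating the coordinates below $1/m$ gives $B^2/m\le(1+p/m^2)\ell(m^2)$. Under (S), $\ell(m^2)\sim\ell(a_m)$. ∎

### 6.2 The inverse sample covariance matrix

Assume (N), and let $X=(x_{tj}/a_n)$ be the $n\times p$ data matrix, with columns $X_j$. In this subsection $u$ and $v$ are arbitrary deterministic vectors of norm at most one. For $\eta>0$ put
$$R_\eta=(X^\top X+\eta I)^{-1},\quad P_\eta=I-XR_\eta X^\top,\quad g=R_\eta(u+X^\top v),\quad h=Xg-v .$$
We drop the subscript $\eta$ when it is clear. Note that $0\prec P\preceq I$, and that $P$ is the identity on the orthogonal complement of the columns. Also, $|g|$ and $|h|$ are bounded in terms of $\eta$ alone.

The vector $g$ attains the maximum in
$$\mathcal E(u,v)=\max_y\{2u^\top y-\eta|y|^2-|Xy-v|^2\}=u^\top g+v^\top h=u^\top Ru+2v^\top XRu-v^\top Pv.$$
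A superscript $(j)$ means that column $j$ and $u_j$ are deleted. A superscript $[t]$ means that row $t$ and $v_t$ are deleted. Write $\xi$ for the deleted column or row. The equations $\eta g+X^\top h=u$ and $h=Xg-v$ give the usual leave-one-out formulas:
$$g_j=\frac{u_j-\zeta_j}{\rho_j},\quad\zeta_j=\xi^\top h^{(j)},\quad\rho_j=\eta+\xi^\top P^{(j)}\xi,\quad h=h^{(j)}+g_jP^{(j)}\xi,\tag{6.6}$$
$$h_t=P_{tt}(\zeta_t'-v_t),\quad\zeta_t'=\xi^\top g^{[t]},\quad P_{tt}=\frac1{1+\xi^\top R^{[t]}\xi},\quad g=g^{[t]}-h_tR^{[t]}\xi .\tag{6.7}$$
Moreover,
$$\mathcal E-\mathcal E^{(j)}=(u_j-\zeta_j)^2/\rho_j,\qquad\mathcal E^{[t]}-\mathcal E=P_{tt}(\zeta_t'-v_t)^2.\tag{6.8}$$

Let $\kappa=\kappa(\eta)$ and $\nu=\nu(\eta)$ be the positive solution of $\kappa=1/(\eta+\nu)$ and $\nu=1/(1+c\kappa)$. As $\eta\downarrow0$,
$$\kappa\to(1-c)^{-1},\qquad\nu\to1-c,\qquad-\kappa'\to(1-c)^{-3}.$$

**Lemma 6.4.** *For fixed $\eta>0$, $\mathcal E(u,v)=\kappa|u|^2-\nu|v|^2+o_P(1)$. This also holds for a matrix whose i.i.d. entries have a small law.*

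*Proof.* First take a small law. The Marchenko–Pastur theorem under Lindeberg's condition (Bai and Silverstein, 2010, Theorem 3.10) gives $\operatorname{tr}R/p\to\kappa$ and $\operatorname{tr}P/n\to\nu$. By Lemma 6.1(i), the bounded variables $\rho_j^{-1}$ and $P_{tt}$ tend to $\kappa$ and $\nu$.

Since $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2\le C/n$, we get $\mathbb E[\zeta_j/\rho_j]=o(n^{-1/2})$. Thus $\mathbb Eu^\top g=\kappa|u|^2+o(1)$. In the same way, $\mathbb Ev^\top h=-\nu|v|^2+o(1)$. The Efron–Stein inequality and (6.8) give
$$\operatorname{Var}\mathcal E\le C\sum_j\big(u_j^4\,\mathbb E(\rho_j^{-1}-\kappa)^2+u_j^2\,\mathbb E\zeta_j^2+\mathbb E\zeta_j^4\big)\to0 .$$

For the original matrix, condition on the positions of the entries exceeding $\epsilon_n$ in absolute value. By (6.3), they occupy $o_P(n)$ rows and columns, which carry $o_P(1)$ of $|v|^2$ and $|u|^2$. Deleting those rows increases $\mathcal E$. Deleting those columns instead decreases it.

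Each resulting matrix has i.i.d. entries with a small law, up to a shift of operator norm $o(1)$. The shift is harmless, because the derivative of $\mathcal E$ in the direction $\Delta$ is $-2h^\top\Delta g$. Both bounds therefore have the stated limit. ∎

The main difficulty is to remove $\eta$. The theorems on the smallest eigenvalue cited in the introduction require finite variance. In their place we use two weighted estimates, one for rows and one for columns, which bound each other.

**Lemma 6.5.** *Assume (N), let $|u|=1$, and put $\hat g=a_n^2W^{-1}u$. Then*
$$u^\top\hat g\xrightarrow{P}(1-c)^{-1},\qquad|\hat g|^2\xrightarrow{P}(1-c)^{-3},$$
*and $\lim_{\eta\downarrow0}\limsup_p\mathbb P(|\hat g-R_\eta u|>\delta)=0$ for every $\delta>0$.*

*Proof.* In Steps 1 and 2, $g$, $h$, $R$ and $P$ are taken at $\eta_n=n^{-3}$.

*Step 1: weighted bounds.* Put $\omega_j=(1+|X_j|^2)^{1/4}$ and
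$$\mathcal A=\mathbb E\sum_j\omega_jg_j^2,\qquad\mathcal B=\mathbb E\sum_th_t^2/P_{tt}.$$
Let $\mathcal A_k$ be the supremum of $\mathcal A$ over all admissible $u,v$ and all deterministic deletions of at most $k$ rows and $k$ columns. The estimates below are uniform for $k\le\sqrt n+1$.

Let $\xi^{-t}$ be $\xi$ with coordinate $t$ set to zero. For $0\preceq D\preceq I$, the triangle and Cauchy–Schwarz inequalities give
$$\xi_t^2D_{tt}\le\big(|D^{1/2}\xi|+|\xi^{-t}|\big)^2\le(1+\xi^\top D\xi)(1+|\xi^{-t}|^2).\tag{6.9}$$

*Rows.* Condition on all rows except row $t$. Put $D=R_1^{[t]}\preceq R^{[t]}$ and $\psi=(1+\xi^\top D\xi)^{-1}$. By (6.7),
$$h_t^2/P_{tt}\le2v_t^2+2\zeta_t'^2\psi .$$
We have $D_{jj}^{-1/4}\le\omega_j^{[t]}$. On $|\xi_j|>1$, use $\psi\le\psi^{1/4}$ and (6.9). This gives
$$\mathbb E[\xi_j^2\psi]\le n^{-1}+C\omega_j^{[t]}\,\mathbb E[|\xi_j|^{3/2};|\xi_j|>1]\le C\omega_j^{[t]}/n .$$
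Lemma 6.1(iii) now yields
$$\mathcal B\le2+C\max_t\mathcal A^{[t]}.\tag{6.10}$$

*Columns.* Condition on all columns except column $j$, and put $\psi=\omega_j\rho_j^{-2}$. Let $\Pi_t$ project onto the orthogonal complement of those columns and the coordinate vector $e_t$. The variable $r_t=\eta_n+|\Pi_t\xi|^2$ is at most $\rho_j$ and does not depend on $\xi_t$. All its negative moments are bounded by (6.5). Hölder's inequality and Lemma 6.1(i) give
$$\|\psi\|_3\le C,\qquad\mathbb E[\xi_t^2\psi;|\xi_t|\le1]\le C/n .$$

We also have $\rho_j^{-2}\le2(1+r_t^{-2})(1+\xi^\top P^{(j)}\xi)^{-1/2}$. On $|\xi_t|>1$, inequality (6.9) therefore gives
$$\xi_t^2\psi\le C|\xi_t|^{3/2}\,(P^{(j)}_{tt})^{-1/2}\,(1+r_t^{-2})(1+|\xi^{-t}|^2)^{3/4}.$$
By independence, Hölder's inequality and (6.2),
$$\mathbb E[\xi_t^2\psi;|\xi_t|>1]\le o(1)\big/\big(nP^{(j)}_{tt}\big).\tag{6.11}$$
Combining (6.6) with Lemma 6.1(iii), we obtain
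$$\mathcal A\le C+C\max_j\mathbb E|h^{(j)}|^2+o(1)\max_j\mathcal B^{(j)}.\tag{6.12}$$

Since $h=XRu-Pv$, we have $|h|^2\le2+2u^\top Ru\le2+2|Ru|$. Hence (6.10) and (6.12) imply
$$\mathcal A_k\le C+C\sqrt{\mathcal A_{k+1}}+o(1)\mathcal A_{k+1}\le C'+\tfrac12\mathcal A_{k+1}.$$
The trivial bound $|g|\le2n^3$ gives $\mathcal A_k\le Cn^7$. Iterating down from $k=\lfloor\sqrt n\rfloor$ shows that $\mathcal A_0$ and $\mathcal A_1$ are bounded. So is $\max_j\mathcal B^{(j)}$.

*Step 2: the sharp constant.* Let $v=0$ and $|u|=1$. Repeat the column argument with
$$\psi=\rho_j^{-2},\qquad\bar\psi=(\operatorname{tr}P^{(j)}/n)^{-2}\le(1-p/n)^{-2}.$$
Lemma 6.1(i) and (6.5) give $\|\psi-\bar\psi\|_3=o(1)$ and $\mathbb Er_t^{-2}\le(1-c)^{-2}+o(1)$. In particular, the cross term satisfies $\mathbb E[\zeta_j\psi]=o(|h^{(j)}|/\sqrt n)$. Bound (6.11) still applies. Therefore
$$\mathbb Eg_j^2\le\big((1-c)^{-2}+o(1)\big)\big(u_j^2+\mathbb E|h^{(j)}|^2/n\big)+o(1)\mathcal B^{(j)}/n .$$

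For fixed $\eta>0$,
$$|h^{(j)}|^2\le\mathcal E^{(j)}\le u^\top g\le u^\top R_\eta u+\eta|g|^2.$$
Sum over $j$, use Lemma 6.4 and Step 1, and let $\eta\downarrow0$. This gives
$$\limsup\mathbb E|g|^2\le(1-c)^{-2}\Big(1+\frac c{1-c}\Big)=(1-c)^{-3}.$$

The function $\eta\mapsto u^\top R_\eta u$ is convex, so Lemma 6.4 also gives $|R_\eta u|^2\to-\kappa'(\eta)$ in probability and in mean. By the spectral theorem, $|g-R_\eta u|^2\le|g|^2-|R_\eta u|^2$. Hence
$$\lim_{\eta\downarrow0}\limsup_p\mathbb E|g-R_\eta u|^2=0.\tag{6.13}$$

*Step 3: removing $\eta_n$ and centring.* Let $d_j$ be the distance from $X_j$ to the span of $\mathbf 1$ and the other columns. By (6.5), all $d_j^2$ exceed $n^{-1/2}$ with probability tending to one. Since $a_n^2\operatorname{tr}W^{-1}=\sum d_j^{-2}$, we then have $X^\top X\succeq W/a_n^2\succeq n^{-3/2}I$. Replacing $\eta_n$ by zero thus changes $g$ by at most $n^{-3/2}|g|$.

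Now take $v=\mathbf 1/\sqrt n$, $g_0=R_0u$ and $g_1=R_0X^\top v$. Both $|g_0|$ and $|g_1|$ are $O_P(1)$ by Step 1. The Sherman–Morrison formula gives
$$\hat g=g_0+\frac{v^\top XR_0u}{v^\top P_0v}\,g_1.\tag{6.14}$$
Replacing $0$ by $\eta$ changes the numerator by at most $\eta|g_0||g_1|$ and the denominator by at most $\eta|g_1|^2$. Apply Lemma 6.4 to $(u,0)$, $(0,v)$ and $(u,v)$, and let $\eta\downarrow0$. The numerator tends to $0$ and the denominator to $1-c$. So $|\hat g-g_0|\to0$ in probability, and (6.13) proves the lemma. ∎

### 6.3 Proofs for Sections 2 and 3

**Proof of Theorem 3.1 and Corollary 3.3.** Apply Lemma 6.5 to the test period. It gives $(1-\tilde c)a_m^2\,u^\top\tilde W^{-1}u\to1$ in probability. Now use (6.1) and Lemma 6.3, conditionally on the first period. Under (S), Lemma 6.3 also gives $\hat V_{\hat w}/V_{\hat w}=(1+o_P(1))\ell(a_m)$, and $\ell(a_m)\to\operatorname{Var}(x)$. ∎

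**Proof of Theorems 2.1 and 3.2.**

*(a) Sufficiency in probability.* Under (N), Lemma 6.5 gives $|\hat z|^2\to(1-c)^{-1}$, which is the limit in Theorem 2.1(i). Polarization gives $z_b^\top\hat z\to1$. Lemmas 6.3 and 6.5 give
$$T_n=(1+o_P(1))\,\mathcal Q_n(z_b)/(1-c).\tag{6.15}$$
Under (S), $\mathcal Q_n(z_b)=1+L_b+o(1)$, so $\hat\alpha_k-\alpha_k\to0$ in probability. Expanding $|\hat\alpha_k\hat z+(1-\hat\alpha_k)z_b|^2$ gives $1+\Lambda_k+o_P(1)$. Corollary 3.3 transfers these limits to the empirical losses.

*(b) Sufficiency of (M).* Normalize $\operatorname{Var}(x)=1$, so that $a_n\sim\sqrt n$. By the Borel–Cantelli lemma along dyadic $p$, almost surely all shocks in use are eventually at most $\sqrt n$ in absolute value. Truncate them at this level and recentre. The recentring changes $X$ by $o(1)$ in operator norm.

Fix $\eta>0$ and $v\in\{0,\mathbf 1/\sqrt n\}$. By (6.8), $0\le\mathcal E^{[t]}-\mathcal E\le(\zeta_t'-v_t)^2$. Given the other rows, the last variable has second moment at most $Cn^{-2}$ and fourth moment at most $Cn^{-4}(1+\mathbb E[x^8;x^2\le n])$. The Burkholder–Rosenthal inequality for the martingale that reveals the rows gives
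$$\mathbb E|\mathcal E-\mathbb E\mathcal E|^4\le Cn^{-2}+Cn^{-3}\,\mathbb E[x^8;x^2\le n].\tag{6.16}$$
This is summable over $p$ under (M). Since $\mathcal E$ is bounded, Lemma 6.4 identifies the limit of its mean, and so that lemma holds almost surely.

Under (M), the smallest eigenvalue of $X^\top X$ tends almost surely to $(1-\sqrt c)^2$ (Bai and Yin, 1993). We may therefore let $\eta\downarrow0$ along the rationals. Convexity and (6.14) give the first two limits of Lemma 6.5 almost surely, for both periods.

For a unit vector $z$ independent of the rows, the right side of (6.16) also bounds the fourth central moment of $|Xz|^2$. The mean correction has second moment $O(n^{-2})$. Thus Lemma 6.3 holds almost surely for $z_b$ in the first period and for all four portfolios in the second. Part (a) now applies with almost sure limits.

*(c) An event that forces failure.* Take $u=z_b=\epsilon e_{p-1}+\sqrt{1-\epsilon^2}\,e_p$, where $\epsilon>0$ is fixed and $1/(4\epsilon^2)\ge2+\Lambda_S$.

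Consider either period, of length $n_*\in\{n,m\}$, with centred matrix $W_*$. Let $Y_j\in\mathbb R^{n_*}$ be its $j$th column of shocks. Let $d_j$ now be the distance from $Y_j$ to the span of $\mathbf 1$ and the other columns. For $\{i,j\}=\{p-1,p\}$ and a large constant $M$, put
$$E_{ij}=\{d_j^2\ge M|Y_i|^2\}.$$
A singular $W_*$ already counts as failure. Otherwise $u^\top W_*^{-1}u\ge u_i^2/|Y_i|^2$ and $z^\top W_*z\ge z_j^2d_j^2$. On $E_{ij}$, therefore,
$$u^\top W_*^{-1}u\;z^\top W_*z\ge\epsilon^2Mz_j^2\qquad\text{for all }z.\tag{6.17}$$

In the first period take $j=p$. For $z=\hat z$ the left side of (6.17) equals one, so $|\hat z_p|\le1/2$ when $M$ is large. The constraint $u^\top\hat z=1$ forces $\hat z_{p-1}\ge1/(2\epsilon)$, and hence $L_{\hat w_S}\ge\Lambda_S+1$. Taking $z=u$ shows that $T_n\ge3\epsilon^2M/4$, so both intensities exceed $1/2$ for large $M$. For $k\in\{FM,BPS\}$ we then have $L_{\hat w_k}=\hat\alpha_k^2L_{\hat w_S}\ge1/4$, whereas $\Lambda_k=0$.

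For an empirical loss, let $z$ be the exposure vector of the portfolio. Since $u^\top z=1$, we can use the first period to choose $j\in\{p-1,p\}$ with $|z_j|\ge1/2$. On the event $E_{ij}$ for the second period, (6.1) and (6.17) give $\hat L\ge\Lambda_S+1$ when $M$ is large.

*(d) Necessity of (N) for all statements.* Suppose that (N) fails. There are $\delta>0$ and a sequence $a\to\infty$ with $\mathbb P(|x|>a)\ge\delta Q(a)$. Choose corresponding values of $p$ with $n_*Q(a)\to1/2$. Then
$$\mathbb P(|Y_i|\ge a)\le n_*Q(a)\to1/2.$$

Let $F$ be the law of $x$. Define $\mathbb P'$ by giving the entries of $Y_j$ the law
$$F'=(1-K/n_*)F+(K/n_*)\,F(\,\cdot\mid|x|>a).$$
Under $F'$, the expectation on the right of (6.4) is eventually at least $K/(8n_*)$. The projection defining $d_j$ has rank at least $n_*-p$. For a sufficiently large constant $K$, Lemma 6.2 therefore gives
$$\mathbb P'(d_j^2\le Ma^2\mid\text{other columns})\le1/2.$$
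Thus $\mathbb P'(E_{ij})\ge1/5$ eventually. On the other hand,
$$\mathbb E\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\le\Big(1+\frac{K^2}{n_*^2\,\mathbb P(|x|>a)}\Big)^{n_*}\le e^{3K^2/\delta}.$$
By Cauchy–Schwarz, $\mathbb P(E_{ij})\ge e^{-3K^2/\delta}/25$ along the subsequence. By (c), every convergence statement fails in probability.

*(e) Necessity of (S).* By (d), we may assume that (N) holds and (S) fails. Then, for either period,
$$\limsup_p\ \ell(a_{n_*}^{1.9})/\ell(a_{n_*})>1 .$$
Otherwise monotonicity and $a_{n_*}=p^{1/2+o(1)}$ would give $\ell(t^{3/2})\sim\ell(t)$, which implies (S).

Take $A=I$ and $b=\mathbf 1/p$, so that $u=\mathbf 1/\sqrt p$. Suppose that $u^\top z=1$ and $|z|^2\le K$. The coordinates exceeding $2K/\sqrt p$ in absolute value contribute at most $1/2$ to $u^\top z$. The remaining coordinates therefore have squared norm at least $1/4$.

For these remaining coordinates, $B_{n_*}(z)/|z_j|\ge a_{n_*}^{1.9}$ eventually. For all coordinates this ratio is at least $a_{n_*}$. Hence, along a subsequence and for some $\delta>0$,
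$$\mathcal Q_{n_*}(z)\ge|z|^2+\delta\qquad\text{for all such }z.\tag{6.18}$$

For the first period, (6.15) and (6.18) keep both intensities away from zero along the subsequence. So $L_{\hat w_k}=\hat\alpha_k^2L_{\hat w_S}$ does not tend to $\Lambda_k=0$.

Along the full sequence, (6.15) and $\mathcal Q_n(u)\ge1$ give $|\hat\alpha_k|\le1$ with probability tending to one. All four portfolios then have bounded exposure vectors, and $L_{\hat w_k}\ge\Lambda_k-o_P(1)$. Theorem 3.1 and (6.18) for the second period rule out each empirical limit.

*(f) Necessity of (M).* By (d), we may assume (N). Suppose that $\mathbb Ex^4=\infty$, and use the setting of (c).

For some fixed $\delta>0$, the projection defining $d_j$ has trace at least $2\delta n_*$. So at least $\delta n_*$ of its diagonal entries are at least $\delta$. For these indices $t$ and $K>2$, the events
$$\{|(Y_j)_t|>Ka_{n_*},\ |Y_j^{-t}|\le2a_{n_*}\}$$
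are disjoint, and each implies $d_j\ge(K\sqrt\delta-2)a_{n_*}$. By Lemma 6.1(i), both $|Y_j^{-t}|$ and $|Y_i|$ are at most $2a_{n_*}$ with probability tending to one.

Let $\mathcal F_p$ be generated by the first $p$ columns of the infinite array, and let $E_p\in\mathcal F_p$ be the failure event from (c). For an empirical loss, first condition also on the first period, which determines $j$. For large $K$ and $p$, we obtain
$$\mathbb P(E_p\mid\mathcal F_{p-2})\ge\tfrac\delta2\,n_*\,\mathbb P(|x|>Ka_{n_*}).$$
The sum over even $p$ diverges. For finite variance, this follows from $a_{n_*}=O(\sqrt p)$ and $\mathbb Ex^4=\infty$. For infinite variance, it follows from $Ka_{n_*}\le p$ and $\sum_pp\,\mathbb P(|x|>p)=\infty$. By Lévy's conditional Borel–Cantelli lemma, $E_p$ occurs infinitely often almost surely. ∎

### 6.4 Proofs for Section 4

**Proof of Theorem 4.1.** We track how the squared norm of a vector is distributed over the sizes of its coordinates. For $s\in[0,1]$ put
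$$N_s(y)=\sum_jy_j^21\{y_j^2>p^{-s}\},\qquad\phi_s(a)=(|a|-p^{-s/2})_+^2,\qquad\Phi_s(y)=\sum_j\phi_s(y_j).$$
The function $\Phi_s$ is the squared distance to a cube. It is therefore convex, its square root is 1-Lipschitz, and its gradient is 2-Lipschitz. Integrating coordinate by coordinate gives, for fixed $\lambda>0$,
$$\int_0^1|\Phi_s(\lambda y)-\lambda^2N_s(y)|\,ds\le C_\lambda|y|^2/\log p.\tag{6.19}$$

*Step 1: the functional $\mathcal Q_m$.* Let $1\le|z|\le C$, and write $z_j^2=p^{-\gamma_j}$ for the nonzero coordinates. By Lemma 6.3, $B_m(z)=p^{1/2+o(1)}$. Hence $\ell(B_m(z)/|z_j|)/\ell(a_m)=(1+o(1))(1+\gamma_j)$ uniformly in $j$. Since $a\log(1/a)\le1$, we also have $\sum z_j^2(\gamma_j-1)_+\le1/\log p$. Therefore
$$\mathcal Q_m(z)=2|z|^2-\int_0^1N_s(z)\,ds+o(1).\tag{6.20}$$
With Theorem 3.1 and $z=u$, this proves the first assertion. For the second it remains to show that
$$\int_0^1N_s(\hat z)\,ds=\frac1{\sqrt c}\sum_ju_j^2\sinh(\sqrt c\,\sigma_j)+o_P(1).\tag{6.21}$$

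Fix $\eta>0$ and $v=0$. Delete the rows containing an entry above $\epsilon_n$ in absolute value. By Lemma 6.4, this increases $\mathcal E$ by $o_P(1)$. The new objective dominates the old one and is strongly concave, so its maximizer moves by $o_P(1)$. In Steps 2–4 we may thus assume that the entries have the law of $x/a_n$ given $|x/a_n|\le\epsilon_n$. This is a symmetric small law.

*Step 2: multiplication by a random vector.* We claim that, for fixed $s\in(0,1)$ and uniformly over $|y|\le C$,
$$n\,\mathbb E\phi_s(\xi^\top y)=\int_0^sN_r(y)\,dr+o(1).\tag{6.22}$$
The assumption on $\ell$ gives $n\mathbb E[\xi_1^2;\xi_1^2>p^{-r}]\to\min(r_+,1)$. This convergence is uniform in $r$ by monotonicity. Put $Y_t=\xi_ty_t$, $\tau=p^{-s/2}$ and $\lambda=\log p$, and let $J$ be the integral in (6.22). For either sign,
$$n\sum_t\mathbb E[Y_t^2;|Y_t|>\tau\lambda^{\pm1}]=J+o(1).$$

For the upper bound write $\xi^\top y=Z'+Z''$, where $Z'$ collects the terms with $|Y_t|\le\tau/\lambda$. By symmetry,
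$$n\mathbb E\phi_s(Z')\le n\mathbb EZ'^4/\tau^2\le C(p^{s-1}+\lambda^{-2}),\qquad n\mathbb EZ''^2=J+o(1).$$
Now use $\sqrt{\phi_s(Z'+Z'')}\le\sqrt{\phi_s(Z')}+|Z''|$.

For the lower bound, restrict to the disjoint events on which exactly one $|Y_t|$ exceeds $\tau\lambda$. The other terms all stay below this level with probability at least $1-C/(n\tau^2)\to1$, and their sum remains symmetric. By Jensen's inequality,
$$n\mathbb E\phi_s(\xi^\top y)\ge(1-o(1))\,n\sum_t\mathbb E[\phi_s(Y_t);|Y_t|>\tau\lambda]=J-o(1).$$

*Step 3: an integral equation.* The function $\psi=(\rho_j^{-1}-\kappa)^2$ is bounded and Lipschitz in $\xi$, and it tends to zero in probability. Resampling one coordinate changes it by at most $C\epsilon_n$. So, given the other columns, $\mathbb E[\xi_t^2\psi]\le C(\mathbb E\psi+\epsilon_n)/n$. Lemma 6.1(iii) then gives $\mathbb E[\zeta_j^2\psi]=o(1/n)$. The same argument applies to $(P_{tt}-\nu)^2$. Hence
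$$\sum_j\mathbb E\big(g_j-\kappa(u_j-\zeta_j)\big)^2\to0,\qquad\sum_t\mathbb E(h_t-\nu\zeta_t')^2\to0.\tag{6.23}$$
Formulas (6.6) and (6.7) also give
$$\mathbb E|h-h^{(j)}|^2\le C(u_j^2+1/n),\qquad\mathbb E|g-g^{[t]}|^2\le C/n.\tag{6.24}$$

Put $G(s)=\mathbb E\Phi_s(g)$ and $H(s)=\mathbb E\Phi_s(h)$. Apply (6.22) conditionally, with $y=\nu g^{[t]}$. By (6.19), (6.23) and (6.24),
$$H(s)=\nu^2\int_0^sG(r)\,dr+o(1).$$

For $G(s)$, choose $s'\in(s,1)$. At most $p^{s'}$ coordinates have $u_j^2>p^{-s'}$. The sum of $\mathbb E\zeta_j^2$ over them tends to zero, so they contribute $\Phi_s(\kappa u)+o(1)$.

The other coordinates have $|u_j|=o(\tau)$. For them, $\phi_s(\kappa(u_j-\zeta_j))$ eventually lies between $\phi_{s-\delta}(\kappa\zeta_j)$ and $\phi_{s+\delta}(\kappa\zeta_j)$, for any small fixed $\delta>0$. Apply (6.22) with $y=\kappa h^{(j)}$, use (6.19) and (6.24), and let $\delta\downarrow0$. This gives
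$$G(s)=\Phi_s(\kappa u)+c\kappa^2\int_0^sH(r)\,dr+o(1).$$

The errors in both equations are bounded, so they also vanish in $L^1[0,1]$. Let $\mathcal I$ denote integration from zero, and put $\beta=\sqrt c\,\kappa\nu$ and $f(s)=\Phi_s(\kappa u)$. Then $G=f+\beta^2\mathcal I^2G+o(1)$ in $L^1$. The Neumann series converges because $\|\mathcal I^k\|\le1/k!$. Consequently,
$$\int_0^1G(s)\,ds=\int_0^1\cosh(\beta(1-s))f(s)\,ds+o(1)=\frac{\kappa^2}\beta\sum_ju_j^2\sinh(\beta\sigma_j)+o(1).\tag{6.25}$$

*Step 4: concentration.* By (6.7) and the smoothness of $\Phi_s$,
$$|\Phi_s(g)-\Phi_s(g^{[t]})|\le|\zeta_t'|\,\big|\xi^\top R^{[t]}\nabla\Phi_s(g^{[t]})\big|+\zeta_t'^2/\eta .$$
Both linear forms have bounded coefficient vectors independent of $\xi$. By Lemma 6.1(ii), the right side has second moment $o(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}\Phi_s(g)\to0$ uniformly in $s$. So (6.25) holds in probability for $\int_0^1\Phi_s(g)\,ds$.

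Finally let $\eta\downarrow0$. Then $\beta\to\sqrt c$ and $(1-c)\kappa\to1$. By Lemma 6.5, $(1-c)R_\eta u$ approximates $\hat z$ in norm. The Lipschitz property of $\sqrt{\Phi_s}$ and (6.19) give (6.21). ∎

**Proof of Corollary 4.2.** Here all $\sigma_j$ vanish. Formula (6.15), with (6.20) for the first period, gives $T_n\to2/(1-c)$. Hence $\hat\alpha_{BPS}\to1-c$ and $\hat\alpha_{FM}\to1/(1+c)$. The true losses follow from $L_{\hat w_k}=\hat\alpha_k^2L_{\hat w_S}$.

By (6.19) and (6.21), $\int_0^1\Phi_s\,ds$ tends to zero at both $u$ and $\hat z$. By convexity, the same holds at their convex combinations. Theorem 3.1 and (6.20) then give $1+\hat L=2(1+L)+o_P(1)$ for all four portfolios. ∎
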